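# Exact Trade-off Between Bits, Rounds and Accuracy in Distributed Convex Optimization, Attained by a Quantized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ agents exchange bits over a network in order to minimize a sum $\sum_n f_n$ of private, smooth and strongly convex functions on $\mathbb R^K$. For large $K$, we determine the smallest error that any protocol can reach when the functions have arbitrary shapes and independent random orientations. The answer is exact for every round and every allocation of bits. It is attained by a quantized variant of the Alternating Direction Method of Multipliers (ADMM), whose relaxation parameter is $1-4^{-R}$ at $R$ bits per coordinate. We also solve the worst case on a centralized network. With condition number $\kappa$, each halving of the error costs asymptotically exactly $\frac12\big(N+\sqrt{N^2+(N-1)(\kappa-1)^2/\kappa}\big)$ bits per coordinate.

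## I. Introduction

Let each of $N\ge2$ agents hold a convex function $f_n$ on $\mathbb R^K$. By exchanging messages, the agents wish to compute
$$x_\star=\operatorname*{argmin}_{x}\sum_{n=1}^N f_n(x).$$
In distributed learning and in sensor networks, $K$ is large and communication is the scarce resource. Both the number of rounds and the number of bits matter.

Iutzeler, Bianchi, Ciblat and Hachem [1] computed the exact asymptotic rate of ADMM on a network made of overlapping clusters. They optimized the penalty for the centralized and ring networks with equal Hessians, and suggested using such an analysis to design faster variants. Behind their work lies a broader question: given the costs and the network, how fast can *any* method converge, and how far is ADMM from that limit?

The main contribution of this paper is an exact answer in high dimension, for independently oriented costs and messages of finite rate. The protocols may perform any local computation and encode their messages in any way. The optimal error obeys a recursion with one scalar per agent, and a variant of ADMM attains it at all rounds simultaneously. On a centralized network, independently oriented costs also turn out to be the most expensive in bits. This yields the leading constant of the worst-case communication complexity.

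The proof goes as follows. To an arbitrary protocol we attach a companion ADMM, driven by conditional expectations given the messages. Since $O(K)$ bits say little about a random rotation, the dual variable of each agent has Gaussian increments from the viewpoint of all the others. Each agent thus faces the problem of describing a Gaussian random walk at a limited rate, and an entropy power argument bounds its progress. Finally, the companion iterate is shown to be the posterior mean of $x_\star$.

The study of bit complexity began with Tsitsiklis and Luo [2], who proved a lower bound of order $K\log(1/\varepsilon)$. Bounds for many agents appear in [3], [4]. These results do not determine the price of the condition number. The round lower bounds of [5], [6] do involve $\sqrt\kappa$, but they restrict the iterates to linear spans. Arjevani and Shamir [5] remove this restriction for one round and ask about several. Lin, Kostina and Hassibi [7] find the optimal contraction factor at a given bit rate, for a single worker and a class of gradient methods. Han et al. [8] optimize the bit allocation within one message passing algorithm. To our knowledge, neither the exact trade-off at finite rates nor the leading constant has been obtained before.

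Several ideas are borrowed. Without quantization and smoothing, our iteration is a form of expectation consistent inference [9], whose link with Peaceman–Rachford splitting is described in [10], [11]. Iterates forming a martingale appear in [12], and the optimality of message passing among first order methods is proved in [13]. Our round-by-round argument is modeled on pointer chasing [14]. Lemma 3 is a pinning lemma in the spirit of [15]. Lemma 5 adapts the entropy power argument of rate-limited control [16], in the volumetric form of [17]. Appendix C uses a Lyapunov function of the kind found in [18].

Section II describes the model and the algorithm. The main result is stated in Section III, specialized in Section IV and proved in Section V. Section VI gives numerical values and Section VII concludes.

## II. Assumptions, Algorithm Description

### A. Assumptions and communication model

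We write $|\cdot|$ for the Euclidean and Frobenius norms. On $\mathbb R^K$ we also use the normalized quantities $\langle x,y\rangle=x^Ty/K$ and $\|x\|=|x|/\sqrt K$. The letter $Z$ denotes a standard Gaussian vector. Unless stated otherwise, limits are taken as $K\to\infty$, with $N$, the number of rounds and the constants $0<\mu\le L$ fixed. Constants $C$ do not depend on $K$. We set $\kappa=L/\mu$.

**Assumption 1.** For every $K\ge3$ and every $n$, a $C^2$ function $F_n:\mathbb R^K\to\mathbb R$ is given, with $\mu I\le\nabla^2F_n\le LI$ and $\|\nabla F_n(0)\|\le1$.

**Assumption 2.** We have $f_n(x)=F_n(U_nx)$, where $U_1,\dots,U_N$ are independent and Haar distributed on $SO(K)$. The $F_n$ are public, and $U_n$ is known only to Agent $n$.

The $F_n$ need not be quadratic, separable or equal to one another.

As in [1], the agents are covered by a connected family of clusters. A message crosses one cluster per round. Let $d_{mn}$ be the least number of clusters in a chain joining $m$ to $n$, with $d_{nn}=0$. These delays satisfy the triangle inequality.

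A *schedule* is a family of rates $R_k(n)\in[0,\infty)$, $k\ge0$. In a *protocol* with this schedule, Agent $n$ emits in round $k$ a message $M_k(n)$ from an alphabet of size at most $2^{K(R_k(n)+o(1))}$. This message and the agent's estimate $\hat x_k(n)$ are arbitrary functions measurable with respect to
$$\mathcal F_k(n)=\sigma\big(U_n;\ M_j(m),\ m\ne n,\ j\le k-d_{mn}\big).$$
Shared randomness is allowed.

Bits are counted once, at their source, and relaying is free. With a single cluster, this is the usual broadcast model. It is also the model of a server with limited uplinks and a free downlink.

### B. Calibration

Given $r_n\in[\mu,L]$ and $p_\star(n)\ge0$, define
$$\eta=\sum_n r_n,\qquad \rho_n=\eta-r_n,\qquad s_\star(n)=\sum_{m\ne n}p_\star(m),$$
$$J_n=(\nabla F_n+\rho_nI)^{-1},\qquad \phi_n(a)=\eta J_n(a)-a .$$
For $0\le u\le s_\star(n)$, let $\phi_{n,u}(a)=\mathbb E\,\phi_n\big(a+\sqrt{s_\star(n)-u}\,Z\big)$.

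The numbers $r_n,p_\star(n)$ and functions $\xi_n$ on $[0,s_\star(n)]$ form a *calibration* if
$$\mathbb E\big\langle\phi_n(\sqrt{s_\star(n)}Z),Z\big\rangle\to0,\qquad \mathbb E\|\phi_{n,u}(\sqrt uZ)\|^2\to\xi_n(u),\qquad \xi_n(s_\star(n))=p_\star(n).\tag{1}$$
Let $v_n$ be the left derivative of $\xi_n$ at $s_\star(n)$, with $v_n=0$ if $s_\star(n)=0$.

**Lemma 1.** *Under Assumption 1, every sequence of dimensions tending to infinity has a subsequence along which a calibration exists. In any calibration, $\xi_n$ is nondecreasing, convex and Lipschitz, and $v_n\rho_n<r_n$.*

*Proof.* See Appendix A. ∎

We fix a calibration from now on. It depends neither on the network nor on the schedule.

### C. An illustration

Let $F_n(x)=\frac12x^T\Phi_nx-\mathbf 1^Tx$, where $\Phi_n$ is diagonal with limiting spectral measure $\nu_n$. Then $\phi_n$ is affine and the smoothing has no effect. The first two conditions in (1) become
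$$\int\frac{\eta}{h+\rho_n}\,\nu_n(dh)=1,\qquad \xi_n(u)=1+v_n+v_nu,\qquad v_n=\int\Big(\frac\eta{h+\rho_n}-1\Big)^2\nu_n(dh).\tag{2}$$
The equations for the penalties $\rho_n$ are the subordination equations of the free additive convolution of the $\nu_n$.

### D. Quantized ADMM

Put $\theta_k(n)=1-4^{-R_k(n)}$. Let $p_k(n)=t_k(n)=0$ for $k<0$, and for $k\ge0$ define
$$\begin{aligned}s_k(n)&=\sum_{m\ne n}p_{k-d_{mn}}(m),\qquad t_k(n)=\xi_n(s_k(n)),\\ p_k(n)&=(1-\theta_k(n))\,p_{k-1}(n)+\theta_k(n)\,t_k(n).\end{aligned}\tag{3}$$
By induction, these sequences are nondecreasing and $p_k(n)\le t_k(n)\le p_\star(n)$.

For $R>0$ and $\theta=1-4^{-R}$, the Euclidean unit sphere can be covered by $2^{K(R+o(1))}$ caps of half-angle $\arccos\sqrt\theta$ [19]. Let $Q_R(y)=\sqrt\theta\,\lfloor|y|\rfloor\,u$, where $u$ is the cap center that maximizes $u^Ty$, and let $Q_0=0$. Then
$$\|y-Q_R(y)\|\le2^{-R}\|y\|+K^{-1/2}.\tag{4}$$
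On $\{\|y\|\le C\}$, the map $Q_R$ takes at most $2^{K(R+o(1))}$ values.

> **Quantized ADMM.** Set $\zeta_k(n)=0$ for $k<0$. In round $k$, Agent $n$
>
> 1. forms $a_k(n)=\sum_{m\ne n}\zeta_{k-d_{mn}}(m)$;
> 2. computes
> $$x_k(n)=\mathbb E_Z\operatorname{prox}_{f_n/\rho_n}\Big(\frac{a_k(n)+\sqrt{s_\star(n)-s_k(n)}\,Z}{\rho_n}\Big),\qquad w_k(n)=\eta x_k(n)-a_k(n);$$
> 3. emits $Q_{R_k(n)}\big(w_k(n)-\zeta_{k-1}(n)\big)$, which is added to $\zeta_{k-1}(n)$ to give $\zeta_k(n)$.

To compare this with ADMM, suppose that the covering is rotated uniformly at random. The cosine of the angle between $y$ and the selected center is at least $\sqrt\theta$. It tends to $\sqrt\theta$ in probability by a union bound, because a cap of half-angle $\vartheta<\pi/2$ has measure $(\sin\vartheta)^{K+o(K)}$. By symmetry, uniformly for bounded $\|y\|$,
$$\|\mathbb E\,Q_R(y)-\theta y\|\to0,\qquad \|Q_R(y)\|^2-\theta\|y\|^2\to0.\tag{5}$$
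Thus $\theta$ acts as a relaxation parameter.

Take one cluster and $r_n=r$, so that $\rho_n=\rho$. Set $z=\eta^{-1}\sum_m\zeta(m)$ and $\lambda(n)=\zeta(n)-rz$. Up to smoothing, Step 2 is the ADMM step $x(n)=\operatorname{prox}_{f_n/\rho}(z-\lambda(n)/\rho)$. With $\bar x$ the average of the $x(n)$, the mean effect of Step 3 is
$$z\leftarrow z+\theta N(\bar x-z),\qquad \lambda(n)\leftarrow\lambda(n)+\theta\eta\,(x(n)-\bar x).$$
For two agents and half a bit per coordinate, these are exactly the updates of the centralized ADMM in [1].

## III. Main Result

Define
$$e_k(n)=\eta^{-2}\big(s_\star(n)-s_k(n)+p_\star(n)-t_k(n)\big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every network, schedule, round $k$ and agent $n$:*

*i) Every protocol satisfies $\liminf_K\mathbb E\|\hat x_k(n)-x_\star\|^2\ge e_k(n)$.*

*ii) Quantized ADMM satisfies $\lim_K\mathbb E\|x_k(n)-x_\star\|^2=e_k(n)$.*

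*iii) Suppose that $R_k(n)=R(n)>0$ and $v_n>0$ for all $k,n$. Let $\alpha\in(0,1)$ be the unique number for which the matrix with entries*
$$\mathsf B_{nn}(\alpha)=4^{-R(n)}\alpha^{-2},\qquad \mathsf B_{nm}(\alpha)=(1-4^{-R(n)})\,v_n\,\alpha^{-2d_{mn}}\quad(m\ne n)$$
*has spectral radius one. Then $\lim_{k\to\infty}\frac1{2k}\log e_k(n)=\log\alpha$.*

As in [1], the rate is described by a spectral radius. Here, however, it is the best rate over all protocols. The algorithm does not use the horizon or the future rates, so no protocol can gain later by sacrificing accuracy now.

## IV. Special Cases

### A. The centralized network

Let $d_{mn}=1$ for $m\ne n$. If $v_n=v>0$ and $R(n)=R$, Theorem 1 gives
$$\alpha^2=4^{-R}+(1-4^{-R})(N-1)v .$$
We can also optimize the schedule. Let $B=\sum_{j<k}\sum_nR_j(n)$ be the total number of bits per coordinate sent before round $k$.

**Corollary 1.** *Take identical quadratic functions as in Section II-C, with a calibration independent of $n$. The infimum of $N^{-1}\sum_ne_k(n)$ over all $k$ and all schedules of total rate $B$ equals*
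$$e_0\,4^{-B/c},\qquad\text{where } e_0=e_0(n)\text{ and } c=\frac N{1-(N-1)v}.$$

*Proof.* See Appendix B. ∎

We now drop Assumption 2. The $f_n$ are arbitrary private functions obeying the bounds of Assumption 1. For a given schedule, define the worst-case error
$$\mathcal E_k=\inf_{\text{protocols}}\ \limsup_K\ \sup_{f_1,\dots,f_N}\ \max_n\ \mathbb E\|\hat x_k(n)-x_\star\|^2 .$$
Let $B(\varepsilon)$ be the infimum of $B$ over all $k$ and all schedules with $\mathcal E_k\le\varepsilon^2$.

**Theorem 2 (Worst case).** *On the centralized network, as $\varepsilon\to0$,*
$$B(\varepsilon)=c(N,\kappa)\log_2\frac1\varepsilon+O(1),\qquad c(N,\kappa)=\frac{N+\sqrt{N^2+(N-1)(\kappa-1)^2/\kappa}}2 .$$
*For $N=2$ and a constant rate $R$, the ratio $\mathcal E_k/\alpha^{2k}$ stays between two positive constants, where*
$$\alpha^2=4^{-R}+(1-4^{-R})\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .\tag{6}$$

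*Proof.* See Appendix C. ∎

### B. The ring network

Let the clusters be the edges of a ring, with $v_n=v>0$ and $R(n)=R$. The matrix $\mathsf B(\alpha)$ is circulant, so the optimal rate is the root in $(0,1)$ of
$$4^{-R}\alpha^{-2}+(1-4^{-R})\,v\sum_{j=1}^{N-1}\alpha^{-2\min(j,N-j)}=1 .$$
For the ADMM of [1], the optimal penalty differs between the ring and the centralized network. For the optimal protocol, the same penalties serve on both.

## V. Proof of Theorem 1

We first collect some tools and prove an entropy bound. We then build the companion iteration, analyze it, and relate it to $x_\star$. For the lower bound we may fix the shared randomness at a value that is no worse than average. All protocols in this section are therefore deterministic.

We write $X\approx X'$ when $\|X-X'\|\to0$ in probability, and similarly for scalars. We write $a\lesssim b$ when $(a-b)_+\approx0$. The normalized norms of all the vectors below have bounded moments of every order, so these convergences also hold in $L^2$. Finally, $\Delta X_k=X_k-X_{k-1}$.

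### A. Preliminary results

Let $U_{-n}=(U_m)_{m\ne n}$, and define
$$\mathcal M_k(n)=\sigma\big(M_j(m):\ 1\le m\le N,\ j\le k-d_{mn}\big),\qquad \mathcal G_k(n)=\sigma\big(U_{-n};\ M_j(n),\ j<k\big).$$
The first is the transcript seen by Agent $n$, its own messages included. The second describes what the other agents could jointly know before its message of round $k$.

**Lemma 2.** *i) If $m\ne n$ and $j<k+d_{nm}$, then $\mathcal F_j(m)\subset\mathcal G_k(n)$.*

*ii) Every atom of $\mathcal M_k(n)$ is a product set in $(U_1,\dots,U_N)$.*

*Proof.* For i), use induction on $j$. The field $\mathcal F_j(m)$ is generated by $U_m$ and the messages $M_i(l)$ with $l\ne m$ and $i\le j-d_{lm}$. If $l=n$, then $i<k$. Otherwise $i<j$ and $i<k+d_{nl}$, so the induction hypothesis applies.

For ii), the triangle inequality shows that the list of messages generating $\mathcal M_k(n)$ contains all the inputs of each of its members. These messages take prescribed values if and only if each agent, when fed the prescribed inputs, emits the prescribed outputs. This is a separate condition on each $U_m$. ∎

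Consequently, $\mathcal G_{k+1}(n)=\mathcal M_k(n)\vee\sigma(U_{-n})$. Moreover, an $\mathcal F_k(n)$-measurable variable has the same conditional law given $\mathcal G_{k+1}(n)$ as given $\mathcal M_k(n)$.

For a random vector $X$ and a $\sigma$-field $\mathcal H$, let $\Sigma=K^{-1}\mathbb E[XX^T|\mathcal H]$. We call $X$ *diffuse given $\mathcal H$* if $\mathbb E\lambda_{\max}(\Sigma)\to0$. By convexity, this property is preserved by finite sums, by $\approx$, by shrinking $\mathcal H$, and by taking the conditional expectation given a larger field. It is also preserved by $\mathcal H$-measurable rotations.

For an $\mathcal H$-measurable vector $b$ and matrix $D$,
$$\mathbb E[\langle X,b\rangle^2|\mathcal H]\le\|b\|^2\lambda_{\max}(\Sigma),\qquad \mathbb E[\|DX\|^2|\mathcal H]\le|D|^2\lambda_{\max}(\Sigma).\tag{7}$$
In particular, a diffuse $X$ satisfies $\langle X,b\rangle\approx0$ and $\mathbb E[X|\mathcal H]\approx0$. If $X'$ is a conditionally independent copy of $X$, then
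$$\lambda_{\max}(\Sigma)^2\le\mathbb E[\langle X,X'\rangle^2|\mathcal H]=\operatorname{tr}\Sigma^2\le\lambda_{\max}(\Sigma)\operatorname{tr}\Sigma .\tag{8}$$

**Lemma 3.** *Let $\|W\|\le C$ and let $\mathcal H$ be a finite $\sigma$-field. There is a function $P$ of $W$ and of the atom of $\mathcal H$, with $2^{o(K)}$ values, such that $W-\mathbb E[W|\mathcal H,P]$ is diffuse given $\mathcal H\vee\sigma(P)$.*

*Proof.* Set $\mathcal H_0=\mathcal H$. Let $\Gamma_i=\operatorname{Cov}(W|\mathcal H_i)$, let $u_i$ be a top eigenvector with $|u_i|=1$, and let $\mathcal H_{i+1}=\mathcal H_i\vee\sigma(\lfloor u_i^TW\rfloor)$. The matrix $\Gamma_i-\mathbb E[\Gamma_{i+1}|\mathcal H_i]$ is nonnegative, and $u_i^T\Gamma_{i+1}u_i\le1$. Hence
$$\mathbb E\operatorname{tr}\Gamma_i-\mathbb E\operatorname{tr}\Gamma_{i+1}\ge\mathbb E\lambda_{\max}(\Gamma_i)-1 .$$
Since $\operatorname{tr}\Gamma_0\le C^2K$, some $i\le\sqrt K$ satisfies $\mathbb E\lambda_{\max}(\Gamma_i)\le1+C^2\sqrt K$. Let $P$ consist of the first $i$ revealed integers. Each takes $O(\sqrt K)$ values. ∎

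In the next two lemmas, an agent is fixed and its index is omitted.

**Lemma 4.** *Let $Z_1,\dots,Z_k$ be independent standard Gaussian vectors. Let $0=S_0\le\dots\le S_k\le s_\star$ be random variables, possibly depending on them, and put $H_j=\sum_{i=1}^j\sqrt{\Delta S_i}\,Z_i$. For $i\le j$ and every $l$,*
$$\langle\phi_{S_i}(H_i),\phi_{S_j}(H_j)\rangle\approx\xi(S_i),\qquad\langle\phi_{S_j}(H_j),H_l\rangle\approx0 .$$

*Proof.* The case $s_\star=0$ is immediate. Suppose first that the $S_j$ are deterministic, and put $H=H_k+\sqrt{s_\star-S_k}\,Z$ with $Z$ independent. Then $\phi_{S_j}(H_j)=\mathbb E[\phi(H)|Z_1,\dots,Z_j]$. The two inner products therefore have expectations
$$\mathbb E\|\phi_{S_i}(H_i)\|^2\qquad\text{and}\qquad \frac{S_{\min(j,l)}}{s_\star}\,\mathbb E\langle\phi(H),H\rangle,$$
which have the stated limits by (1). The maps involved are Lipschitz uniformly in $K$, so the Gaussian Poincaré inequality gives variances $O(1/K)$.

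In general, round the $S_j$ down to a finite grid of mesh $\epsilon$. Since $\|\phi_u(a)-\phi_{u'}(a)\|\le C\sqrt{|u-u'|}$, all the quantities change by at most $C\sqrt\epsilon\,(1+\sum_i\|Z_i\|)^2$. Take a union bound over the grid, and then let $\epsilon\to0$. ∎

### B. An entropy bound

**Lemma 5.** *Let $0=\tau_{-1}\le\tau_0\le\dots\le\tau_k$, where $\tau_j$ is $\mathcal G_j$-measurable and $\tau_j\le t_j$. Let $G_j$ be standard Gaussian and independent of $\mathcal G_j\vee\sigma(G_0,\dots,G_{j-1})$. Put $\tilde W_j=\sum_{i=0}^j\sqrt{\Delta\tau_i}\,G_i$. Every $\mathcal G_{k+1}$-measurable $Y$ with $\|Y\|\le C$ satisfies*
$$\tau_k-p_k\lesssim\|\tilde W_k-Y\|^2 .$$

*Proof.* Let the *size* of a Borel set be the squared $\|\cdot\|$-radius of the ball with the same volume. Say that $X$ has *spread $u$ given $\mathcal H$* if $\mathbb P(X\in A)\to0$ for all $\mathcal H$-measurable random sets $A$ whose size is at most a constant $u'<u$. Spread $0$ is no condition. We use two facts.

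(a) *Adjoining to $\mathcal H$ a message of rate $R$ leaves spread $4^{-R}u$.* Indeed, the union of $2^{K(R+o(1))}$ sets of size at most $u'$ has size at most $4^{R+o(1)}u'$.

(b) *If $Z$ is independent of $(X,\mathcal H)$, then $X+\sigma Z$ has spread $u+\sigma^2$.* Assume $\sigma>0$, and let $A$ have size at most $u'<u+\sigma^2$. If $u=0$, then for every $x$,
$$\mathbb P_Z(x+\sigma Z\in A)\le\mathbb P(\|\sigma Z\|^2\le u')\to0 .$$
If $u>0$, choose $u''\in(0,u)$ with $u''+\sigma^2>u'$. For $\delta>0$, let $A_\delta=\{x:\mathbb P_Z(x+\sigma Z\in A)\ge\delta\}$. Suppose that $A_\delta$ contains a set $E$ of size $u''$.

By Riesz's rearrangement inequality [22, Theorem 3.7], $\int_E\mathbb P_Z(x+\sigma Z\in A)\,dx$ does not decrease when $E$ and $A$ are replaced by centered balls of the same volumes. Hence $\delta\le\mathbb P(\|X^*+\sigma Z\|^2\le u')$, where $X^*$ is uniform on the centered ball of size $u''$. This fails for large $K$, uniformly in $A$, because $\|X^*+\sigma Z\|^2\approx u''+\sigma^2$. So $A_\delta$ has size at most $u''$, and
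$$\mathbb P(X+\sigma Z\in A)\le\delta+\mathbb P(X\in A_\delta)=\delta+o(1).$$
This proves (b).

Now let $Z,Z'$ be independent of each other and of everything else, and put $\Xi_j=\tilde W_j+\sqrt{t_j-\tau_j}\,Z$. We claim that $\Xi_j$ has spread $t_j-p_j$ given $\mathcal G_{j+1}$. This is trivial for $j=-1$.

Given $\mathcal G_j\vee\sigma(G_0,\dots,G_{j-1})$, both $\Xi_j$ and $\Xi_{j-1}+\sqrt{\Delta t_j}\,Z'$ have law $\mathcal N(\tilde W_{j-1},(t_j-\tau_{j-1})I)$. By induction and (b), $\Xi_j$ has spread $t_j-p_{j-1}$ given $\mathcal G_j$. By (a), its spread given $\mathcal G_{j+1}$ is $4^{-R_j}(t_j-p_{j-1})=t_j-p_j$, as claimed.

Taking for $A$ a ball centered at $Y$, we obtain
$$t_k-p_k\lesssim\|\Xi_k-Y\|^2\approx\|\tilde W_k-Y\|^2+t_k-\tau_k .\qquad∎$$

### C. The companion iteration

Take any protocol. Set $Y_k(n)=V_k(n)=W_k(n)=0$ and $S_k(n)=0$ for $k<0$. In round $k\ge0$, define
$$\begin{aligned}V_k(n)&=\sum_{m\ne n}Y_{k-d_{mn}}(m),& S_k(n)&=\min\{s_\star(n),\ S_{k-1}(n)+\|\Delta V_k(n)\|^2\},\\ W_k(n)&=U_n^T\phi_{n,S_k(n)}(U_nV_k(n)),& X_k(n)&=(V_k(n)+W_k(n))/\eta .\end{aligned}$$
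Agent $n$ then appends to $M_k(n)$ the variable given by Lemma 3 for $W=W_k(n)$ and $\mathcal H=\mathcal M_k(n)$. This leaves the rates unchanged and only adds information. From now on, all $\sigma$-fields refer to the enlarged messages. Finally, set
$$Y_k(n)=\mathbb E[W_k(n)|\mathcal M_k(n)]=\mathbb E[W_k(n)|\mathcal G_{k+1}(n)].$$

The construction is causal. Indeed, $V_k(n)$ and $S_k(n)$ are functions of messages from earlier rounds that Agent $n$ knows in round $k$. By Lemma 2, they are also $\mathcal G_k(n)$-measurable. All the vectors have normalized norms bounded by constants, and
$$W_k(n)-Y_k(n)\text{ is diffuse given }\mathcal G_{k+1}(n).\tag{9}$$

The next lemma is the heart of the proof. Whatever code the other agents use, the private rotation turns diffuse inputs into Gaussian outputs.

**Lemma 6.** *Fix an agent and omit its index. Suppose that, for $1\le j\le k$, $\Delta V_j$ is diffuse given $\mathcal F_{j-1}$ and $\Delta S_j\approx\|\Delta V_j\|^2$. Put $\tau_j=\xi(S_j)$ for $j\ge0$, and $\tau_{-1}=0$. Then:*

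*i) $\|W_k\|^2\approx\tau_k$ and $\langle W_k,V_k\rangle\approx0$.*

*ii) If $k\ge1$, then $\Delta W_k$ is diffuse given $\mathcal F_{k-1}$.*

*iii) On an extension of the probability space, $\Delta W_j\approx\sqrt{\Delta\tau_j}\,G_j$ for $0\le j\le k$, where $G_j$ is standard Gaussian and independent of $\mathcal G_j\vee\sigma(G_0,\dots,G_{j-1})$.*

*Proof.* Put $H_j=UV_j$. Choose $\epsilon=\epsilon_K\to0$, with $\epsilon\ge1/K$, that bounds $\mathbb E\lambda_{\max}(\Sigma)$ for each of $\Delta V_1,\dots,\Delta V_k$. Let $[\cdot]$ denote rounding to an $\epsilon$-net, of cardinality at most $(C/\epsilon)^K$, of a $\|\cdot\|$-ball containing all the $H_j$ and $W_j$. Define
$$\mathcal R_j=\mathcal M_{j-1}\vee\sigma([H_i],[W_i]:i<j),\qquad \mathcal K_j=\mathcal R_j\vee\sigma(U_{-n}).$$
Then $\mathcal R_j\vee\sigma(U)=\mathcal F_{j-1}$ and $\mathcal G_j\subset\mathcal K_j$.

On an atom of $\mathcal M_{j-1}$, the rounded vectors depend only on $U$. So the atoms of $\mathcal R_j$ are product sets, and there are at most $\exp(CK\log(1/\epsilon))$ of them.

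*Step 1: replacing $U$ by a fresh rotation.* We use the transportation inequality on $SO(K)$. If $U$ is uniform on a set of Haar measure $m>0$, it can be coupled with a Haar matrix $\tilde U$ so that
$$\mathbb E|U-\tilde U|^2\le CK^{-1}\log(1/m),$$
with $C$ universal. This follows from the logarithmic Sobolev inequality on $SO(K)$ [20, Chapter 5] and the Otto–Villani theorem [21].

Fix $j\ge1$ and perform this coupling on each atom of $\mathcal R_j$, using fresh randomness. Because atoms are products, $(U,\tilde U)$ and $U_{-n}$ are independent given $\mathcal R_j$. Thus $\tilde U$ is Haar distributed and independent of $\mathcal K_j$. The measure $m$ is at least the probability of the atom, and entropy is at most the logarithm of the number of atoms. Hence
$$\mathbb E|U-\tilde U|^2\le C\log(1/\epsilon).\tag{10}$$
Applying (7) given $\mathcal F_{j-1}\vee\sigma(\tilde U)$, and using $\epsilon\log(1/\epsilon)\to0$, we get $(U-\tilde U)\Delta V_j\approx0$.

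Write $\Delta V_j=\|\Delta V_j\|\,b$, with $b$ a $\mathcal K_j$-measurable vector such that $\|b\|=1$. The vector $g=\tilde Ub$ is uniform on the sphere $\{\|g\|=1\}$ and independent of $\mathcal K_j$, and
$$\Delta H_j\approx\sqrt{\Delta S_j}\,g .\tag{11}$$

*Step 2: the output is diffuse.* With $h=[H_{j-1}]$, define the $\mathcal K_j$-measurable function
$$\Psi(z)=\phi_{S_j}\big(h+\sqrt{\Delta S_j}\,z\big)-\phi_{S_{j-1}}(h).$$
It has Gaussian mean zero, and its Lipschitz constant is at most $C\sqrt{\Delta S_j}\le C\|\Delta V_j\|$. Therefore $\|\Psi(z)\|\le C\sqrt{\Delta S_j}\,(1+\|z\|)$. Put $\psi=\Psi(g)$. By (11), $\Delta W_j\approx U^T\psi$.

Resample $U_{-n}$ given $\mathcal F_{j-1}\vee\sigma(\tilde U)$, and mark the new objects with primes. The family $(\Psi,b,\Psi',b')$ is independent of $\tilde U$, and we condition on it. There is a vector $b''\perp b$ with $\|b''\|=1$ and $\|b'-b''\|\le2|\langle b,b'\rangle|$. By Gram–Schmidt, $(\tilde Ub,\tilde Ub'')$ can be coupled with independent standard Gaussian vectors $(Z,Z')$, with normalized error $O(K^{-1/2})$ in $L^4$.

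The vectors $\Psi(Z)$ and $\Psi'(Z')$ are independent and centered, with covariances at most $CI$ by the Poincaré inequality. So $\mathbb E\langle\Psi(Z),\Psi'(Z')\rangle^2\le C/K$. Replacing $b''$ by $b'$ changes the inner product by at most $C\|\Delta V_j\|\|\Delta V_j'\||\langle b,b'\rangle|$. Using (8), we conclude that
$$\mathbb E\langle\psi,\psi'\rangle^2\le C/K+C\,\mathbb E\langle\Delta V_j,\Delta V_j'\rangle^2\le C\epsilon .$$
By (8) again, $\psi$ is diffuse given $\mathcal F_{j-1}\vee\sigma(\tilde U)$, with $\mathbb E\lambda_{\max}(\Sigma)\le C\sqrt\epsilon$. This proves ii). Together with (7) and (10), it also gives
$$\Delta W_j\approx\tilde U^T\psi .\tag{12}$$

*Step 3: inner products.* Multiplying $g$ by an independent radius turns (11) into
$$[H_j]-[H_{j-1}]\approx\sqrt{\Delta S_j}\,Z_j,$$
with $Z_j$ standard Gaussian and independent of $\mathcal K_j$. Redraw each $Z_j$ from its conditional law given $\mathcal K_{j+1}$, using fresh randomness for each $j$. Both properties are preserved. Now $Z_1,\dots,Z_{j-1}$ are functions of $\mathcal K_j$ and of earlier fresh randomness, so $Z_j$ is independent of $\mathcal K_j\vee\sigma(Z_1,\dots,Z_{j-1})$.

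Lemma 4 therefore applies. It gives $\langle W_i,W_j\rangle\approx\tau_i$ for $0\le i\le j$, and $\langle W_j,V_l\rangle\approx0$ for all $j,l$. This proves i). It also shows that $\|\psi\|^2\approx\Delta\tau_j$ and $\sqrt{\Delta S_j}\langle\psi,g\rangle\approx0$. Since $|\langle\psi,g\rangle|\le C\sqrt{\Delta S_j}$, we deduce $\langle\psi,g\rangle\approx0$.

*Step 4: the output is Gaussian.* Given $\mathcal K_j$ and $g$, the vector $\psi$ is fixed and $\tilde U$ is uniform among the rotations that send $b$ to $g$. Hence
$$\tilde U^T\psi=\langle\psi,g\rangle\,b+\sqrt{\|\psi\|^2-\langle\psi,g\rangle^2}\;\nu,$$
where $\nu$ is conditionally uniform on $\{\nu\perp b,\ \|\nu\|=1\}$.

Let $G_j=K^{-1/2}(\chi\nu+\omega b)$, where $\chi^2$ is chi-squared with $K-1$ degrees of freedom, $\omega$ is standard normal, and both are fresh. Then $G_j$ is standard Gaussian and independent of $\mathcal K_j$, and $G_j\approx\nu$. By (12) and Step 3, $\Delta W_j\approx\sqrt{\Delta\tau_j}\,G_j$.

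The same holds for $j=0$, since $W_0=U^T\phi_0(0)$ is uniform on a sphere and independent of $U_{-n}$. Redrawing the $G_j$ as in Step 3, with $[W_j]$ in place of $[H_j]$, proves iii). ∎

**Lemma 7.** *For every protocol, every $k\ge0$ and every $n$:*

*i) $S_k(n)\approx\|V_k(n)\|^2\approx\sum_{m\ne n}\|Y_{k-d_{mn}}(m)\|^2$.*

*ii) $\|W_k(n)\|^2\approx\xi_n(S_k(n))$ and $\eta^2\|X_k(n)\|^2\approx S_k(n)+\xi_n(S_k(n))$.*

*iii) If $k\ge1$, then $\Delta V_k(n)$ and $\Delta X_k(n)$ are diffuse given $\mathcal F_{k-1}(n)$.*

*iv) $W_k(n)-Y_{k-1}(n)$ and $\Delta Y_k(n)$ are diffuse given $\mathcal G_k(n)$.*

*v) $S_k(n)\lesssim s_k(n)$ and $\|Y_k(n)\|^2\lesssim p_k(n)$.*

*Proof.* Assume the lemma for all earlier rounds and all agents.

We have $\Delta V_k(n)=\sum_{m\ne n}\Delta Y_{k-d_{mn}}(m)$, and $\mathcal F_{k-1}(n)\subset\mathcal G_{k-d_{mn}}(m)$ by Lemma 2. By iv), $\Delta V_k(n)$ is therefore diffuse given $\mathcal F_{k-1}(n)$.

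If $m\ne l$ and $i\le j<k$, then $\Delta Y_i(l)$ is $\mathcal G_j(m)$-measurable. Hence $\langle\Delta Y_j(m),\Delta Y_i(l)\rangle\approx0$, and
$$\|V_k(n)\|^2\approx\sum_{m\ne n}\|Y_{k-d_{mn}}(m)\|^2\lesssim s_k(n)\le s_\star(n).$$
We now omit $n$. Diffuseness also gives $\|V_k\|^2\approx\|V_{k-1}\|^2+\|\Delta V_k\|^2$. The truncation in the definition of $S_k$ is thus negligible, so $S_k\approx\|V_k\|^2$ and $\Delta S_k\approx\|\Delta V_k\|^2$. This proves i) and the first half of v). Lemma 6 now applies and gives ii) and iii).

Next, write $W_k-Y_{k-1}=\Delta W_k+(W_{k-1}-Y_{k-1})$. Both terms are diffuse given $\mathcal G_k$, by Lemma 6-iii) and (9). The conditional expectation of their sum given $\mathcal G_{k+1}$ is $\Delta Y_k$. This proves iv).

Finally, $\xi(S_j)\lesssim t_j$ for $j\le k$. Apply Lemma 5 with $\tau_j=\min\{\xi(S_j),t_j\}$ and the $G_j$ of Lemma 6, so that $\tilde W_k\approx W_k$. Using (9), we get
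$$\xi(S_k)-p_k\lesssim\|W_k-Y_k\|^2\approx\xi(S_k)-\|Y_k\|^2 ,$$
which completes v). ∎

### D. The posterior mean

**Lemma 8.** *For every protocol, $\mathbb E[x_\star|\mathcal F_k(n)]\approx X_k(n)$. Moreover, $\eta^2\,\mathbb E\|x_\star\|^2\to s_\star(n)+p_\star(n)$.*

*Proof.* The statement does not involve the rounds $j>k$, so we may choose their messages. Let Agent $n$ emit $Q_{1/2}(W_j(n)-Y_{j-1}(n))$ in those rounds. Since a conditional expectation is the best estimate, (4) gives
$$\mathbb E\|W_j-Y_j\|^2\le\tfrac12\mathbb E\|W_j-Y_{j-1}\|^2+o(1).$$
By Lemma 7-iv), this reads $\mathbb E\|Y_j\|^2\ge\frac12\mathbb E\|Y_{j-1}\|^2+\frac12\mathbb E\|W_j\|^2-o(1)$.

Put $\delta_j(n)=\limsup_K\big(p_\star(n)-\mathbb E\|Y_j(n)\|^2\big)$, which is nonnegative by Lemma 7-v). By convexity, $\xi_n(u)\ge p_\star(n)-v_n(s_\star(n)-u)$. Lemma 7-i) and ii) then give, for $j>k$,
$$\delta_j(n)\le\tfrac12\delta_{j-1}(n)+\tfrac12v_n\sum_{m\ne n}\delta_{j-d_{mn}}(m).$$
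Since $v_n\sum_{m\ne n}r_m=v_n\rho_n<r_n$, this recursion contracts the maximum of the $\delta_j(n)/r_n$ over a window of length $\max d_{mn}$. Hence $\delta_j(n)\to0$ as $j\to\infty$.

Write $o_T$ for a quantity whose mean square tends to zero when $K\to\infty$ and then $T\to\infty$. Lemma 7 gives
$$Y_T(m)-Y_{T-d_{mn}}(m)=o_T,\qquad W_T(n)-Y_T(n)=o_T,\qquad s_\star(n)-S_T(n)=o_T .$$
Indeed, the mean squares of the first two are, up to $o(1)$, differences of mean squared norms with the same limit.

With $z=\eta^{-1}\sum_mY_T(m)$, it follows that $V_T(n)=\eta z-Y_T(n)+o_T$ and $X_T(n)=z+o_T$. The smoothing variance is $o_T$, so $X_T(n)=(\nabla f_n+\rho_nI)^{-1}(V_T(n))+o_T$. Therefore
$$\nabla f_n(z)=V_T(n)-\rho_nz+o_T=r_nz-Y_T(n)+o_T .$$
Summing over $n$ gives $\sum_n\nabla f_n(z)=o_T$. By strong convexity, $x_\star=z+o_T=X_T(n)+o_T$.

By Lemma 7-iii), $\mathbb E[X_T(n)|\mathcal F_k(n)]\approx X_k(n)$. Letting $T\to\infty$ proves the first claim, and Lemma 7-ii) gives the second. ∎

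### E. End of the proof

*Item i).* By Lemmas 8 and 7, every $\mathcal F_k(n)$-measurable estimate has mean square error at least
$$\mathbb E\|x_\star\|^2-\mathbb E\|X_k(n)\|^2+o(1)=\eta^{-2}\big(s_\star(n)+p_\star(n)-\mathbb E[S_k(n)+\xi_n(S_k(n))]\big)+o(1).\tag{13}$$
By Lemma 7-v), this is at least $e_k(n)-o(1)$.

*Item ii).* Consider the companion iteration of Quantized ADMM. We show by induction that $\zeta_k(n)\approx Y_k(n)$ and $\|Y_k(n)\|^2\approx p_k(n)$.

If this holds before round $k$, then $a_k\approx V_k$ and $S_k\approx s_k$. Hence $x_k\approx X_k$ and $w_k\approx W_k$. Lemma 7 gives $\|W_k\|^2\approx t_k$ and $\|W_k-Y_{k-1}\|^2\approx t_k-p_{k-1}$. By (4),
$$\mathbb E\|W_k-\zeta_k\|^2\le t_k-p_k+o(1).$$
Since $\zeta_k$ is $\mathcal M_k$-measurable, the left side equals $t_k-\mathbb E\|Y_k\|^2+\mathbb E\|Y_k-\zeta_k\|^2+o(1)$. Thus
$$\mathbb E\|Y_k-\zeta_k\|^2+\mathbb E\big(p_k-\|Y_k\|^2\big)\le o(1).$$
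Together with Lemma 7-v), this closes the induction. So $x_k(n)\approx\mathbb E[x_\star|\mathcal F_k(n)]$, and its error is (13) with $S_k(n)\approx s_k(n)$.

*Item iii).* Let $\delta_k(n)=p_\star(n)-p_k(n)$. These numbers are positive, because $p_\star(n)>0$ and the rates are finite. With $\theta_n=1-4^{-R(n)}$, convexity gives
$$\delta_k(n)\le(1-\theta_n)\delta_{k-1}(n)+\theta_nv_n\sum_{m\ne n}\delta_{k-d_{mn}}(m).\tag{14}$$
The spectral radius of $\mathsf B(\alpha)$ is continuous and strictly decreasing in $\alpha$, and tends to infinity as $\alpha\to0$. It is less than one at $\alpha=1$, since $\mathsf B(1)r<r$ entrywise. So $\alpha$ is well defined.

If $h$ is a Perron vector of $\mathsf B(\alpha)$, then $h_n\alpha^{2k}$ satisfies (14) with equality. Hence $\delta_k(n)=O(\alpha^{2k})$. For any $\epsilon\in(0,1)$ and all large $k$, the reverse of (14) then holds with $(1-\epsilon)v_n$ in place of $v_n$. The same comparison bounds $\delta_k(n)$ below by a positive multiple of $\alpha_\epsilon^{2k}$, where $\alpha_\epsilon\to\alpha$ as $\epsilon\to0$.

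Finally, $\eta^2e_k(n)$ lies between $\sum_{m\ne n}\delta_{k-d_{mn}}(m)$ and $1+v_n$ times this sum. ∎

## VI. Numerical Illustrations

The values below are evaluations of the formulas in Theorem 2. The first table gives $c(N,\kappa)$, the total number of bits per coordinate needed for each halving of the error.

| | $\kappa=1$ | $\kappa=10$ | $\kappa=100$ | $\kappa=10^4$ |
|---|---|---|---|---|
| $N=2$ | 2 | 2.74 | 6.05 | 51.0 |
| $N=10$ | 10 | 11.6 | 20.7 | 155 |
| $N=100$ | 100 | 102 | 120 | 550 |

The second shows the trade-off (6) for two agents and $\kappa=100$.

| $R$ | $\to0$ | $1/2$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Rounds per halving | $\infty$ | 7.67 | 4.87 | 3.74 | 3.47 | 3.45 |
| Bits per coordinate per halving | 6.05 | 7.67 | 9.73 | 14.9 | 27.8 | $\infty$ |

Two bits per coordinate and per round already bring the number of rounds within 9% of its limit.

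## VII. Conclusion

We have determined the optimal error of high-dimensional distributed optimization for independently oriented smooth strongly convex costs, at every round and for every schedule of rates. A quantized ADMM attains it. Its penalties are set by the costs and its relaxation by the bit rate. On the centralized network, the analysis also gives the exact leading constant of the worst-case bit complexity.

The number of rounds is arbitrary but does not grow with $K$. The quantizer is an ideal covering code, and we make no claim about its computational cost. Capacity constraints on relay links, and the exact average error for statistically dependent agents, are not covered.

## Appendix A. Proof of Lemma 1

*Existence.* Fix $K$ and let $P=(2NL/\mu)^2$. Take $r\in[\mu,L]^N$ and $p\in\mathbb R_+^N$ with $\sum p_n\le P$. Set $\rho_n=\sum_{m\ne n}r_m$ and $s_n=\sum_{m\ne n}p_m$, and define
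$$\eta_n^{-1}=K^{-1}\mathbb E\operatorname{tr}\nabla J_n(\sqrt{s_n}Z),\qquad \pi_n=\mathbb E\|\eta_nJ_n(\sqrt{s_n}Z)-\sqrt{s_n}Z\|^2 .$$
The matrix $\nabla J_n$ is symmetric with spectrum in $[(\rho_n+L)^{-1},(\rho_n+\mu)^{-1}]$, so $\eta_n-\rho_n\in[\mu,L]$. By Brouwer's theorem, the continuous map
$$(r,p)\mapsto\Big((\eta_n-\rho_n)_n,\ \frac{\pi}{\max\{1,\sum_n\pi_n/P\}}\Big)$$
has a fixed point. At that point, $\eta_n=\eta=\sum r_m$ for all $n$.

Let $q_n=\mathbb E\|J_n(\sqrt{s_n}Z)\|^2$. Gaussian integration by parts and strong convexity give $\pi_n=\eta^2q_n-s_n$ and
$$s_n/\eta=\mathbb E\langle J_n(\sqrt{s_n}Z),\sqrt{s_n}Z\rangle\ge(\rho_n+\mu)q_n-\sqrt{q_n}.\tag{15}$$
Suppose that $\sum\pi_n>P$. Then $\sum p_n=P$ and $\pi_n\ge p_n$, so $q_n\ge q:=P/\eta^2\ge4/\mu^2$. The right side of (15) is increasing in this range, so we may replace $q_n$ by $q$. Summing over $n$ gives
$$(N-1)\eta q\ge\big((N-1)\eta+N\mu\big)q-N\sqrt q .$$
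Thus $q\le1/\mu^2$, a contradiction. Hence $\pi=p$, and the first and last conditions of (1) hold exactly in dimension $K$.

Pass to a subsequence along which $(r,p)$ converges. Replacing these parameters by their limits changes $\phi_n(\sqrt{s_n}Z)$ by $o(1)$ in normalized mean square. Indeed, $J_n$ is uniformly Lipschitz, and $\|\partial_\rho J_n(a)\|\le C(1+\|a\|)$.

It remains to treat the second condition. If $s_\star(n)=0$, it is already established. Otherwise, the Hermite expansion of $\phi_n$ shows that $u\mapsto\mathbb E\|\phi_{n,u}(\sqrt uZ)\|^2$ is a power series with nonnegative coefficients. Its slope at $s_\star(n)$ is $K^{-1}\mathbb E|\nabla\phi_n(\sqrt{s_\star(n)}Z)|^2\le C$. The Arzelà–Ascoli theorem provides a further subsequence along which it converges.

*Properties.* The case $s_\star(n)=0$ is trivial. Otherwise, the same expansion shows that $\xi_n$ is nondecreasing, convex and Lipschitz. The first condition in (1) gives $K^{-1}\mathbb E\operatorname{tr}\nabla J_n\to1/\eta$. Since $(\nabla J_n)^2\le\nabla J_n/(\rho_n+\mu)$, the slope above is at most $\eta/(\rho_n+\mu)-1+o(1)$. Hence
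$$v_n\le\frac{r_n-\mu}{\rho_n+\mu}<\frac{r_n}{\rho_n}.\qquad∎$$

## Appendix B. Proof of Corollary 1

Let $\gamma=(N-1)v<1$. Join the successive vectors $(p_j(n))_n$, for $-1\le j<k$, by straight segments. At a point $p$ of this path, define
$$\delta_n=p_\star-p(n),\qquad D=\sum_n\delta_n,\qquad u_n=\xi\Big(\sum_{m\ne n}p(m)\Big)-p(n)=(1+v)\delta_n-vD .$$
Then $\sum_nu_n=(1-\gamma)D$. Initially, all the $u_n$ equal $\xi(0)>0$.

On the segment of round $j$, we have $u_n\ge t_j(n)-p(n)>0$. So the integral of $dp(n)/u_n$ over this segment is at most
$$\ln\frac{t_j(n)-p_{j-1}(n)}{t_j(n)-p_j(n)}=R_j(n)\ln4 .$$
Since $(1+v)\,dp(n)=-du_n-v\,dD$, summing over $j$ and $n$ gives
$$(1+v)B\ln4\ge\sum_n\ln\frac{u_n^{\rm start}}{u_n^{\rm end}}+v\int\sum_n\frac{-dD}{u_n}\ge\Big(N+\frac{vN^2}{1-\gamma}\Big)\ln\frac{D^{\rm start}}{D^{\rm end}} .$$
The last step uses the arithmetic–geometric mean inequality for the first term and the arithmetic–harmonic mean inequality for the second. The coefficient equals $(1+v)c$, so $D^{\rm end}\ge4^{-B/c}D^{\rm start}$.

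Since $\eta^2e_k(n)=(1+v)\sum_{m\ne n}\delta_m^{\rm end}$, we have $N^{-1}\sum_ne_k(n)=e_0D^{\rm end}/D^{\rm start}$. This proves the lower bound.

With a constant rate $R$, (3) gives
$$e_k(n)=e_0\,(1-\theta(1-\gamma))^k .\tag{16}$$
For $R=B/(Nk)$ and $k\to\infty$, this tends to $e_04^{-B/c}$. ∎

## Appendix C. Proof of Theorem 2

*Parameters.* Write $c=c(N,\kappa)\ge N$, $M=N-1$ and $\bar m=(\mu+L)/2$. By definition, $(c-M)(c-1)=M\bar m^2/(\mu L)$. Set
$$r=\frac{\bar m}{c-M}=\frac{(c-1)\mu L}{M\bar m}\in[\mu,L],\qquad \rho=Mr,\qquad \eta=Nr .$$
The two expressions for $r$ give $(\rho+\mu)(\rho+L)=c\,(Mr^2+\mu L)$. Define
$$y_-=\frac\eta{\rho+L}\le1\le y_+=\frac\eta{\rho+\mu},\qquad v=(y_+-1)(1-y_-),\qquad \gamma=Mv .$$
Direct computation shows that
$$1-\gamma=\frac{N(Mr^2+\mu L)}{(\rho+\mu)(\rho+L)}=\frac Nc=\frac\eta{\rho+\bar m}=\frac{2y_+y_-}{y_++y_-}.$$
With $\beta=2/(y_++y_-)-1$, we therefore have, for $y\in[y_-,y_+]$,
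$$(y-1)^2+\beta y^2-\gamma=(1+\beta)(y-y_+)(y-y_-)\le0 .\tag{17}$$
Evaluating at $y=1$ gives $\beta=(N-2)v/(1+v)\ge0$, and hence
$$N\beta-(N-2)\gamma=(1-\gamma)\beta .\tag{18}$$

*Lower bounds.* In Section II-C, let every $\Phi_n$ have only the eigenvalues $\mu$ and $L$, in limiting proportions for which $\eta/(h+\rho)$ has mean one. Its variance is then $v$. By (2), we obtain a calibration with $r_n=r$ and $p_\star(n)=(1+v)/(1-\gamma)$.

The worst case is at least the average over the $U_n$. Theorem 1-i) and Corollary 1 thus give $\mathcal E_k\ge e_04^{-B/c}$, with $e_0>0$. For $N=2$, we have $\gamma=1-2/c=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$, and (16) gives $\mathcal E_k\ge e_0\alpha^{2k}$.

*Upper bounds.* Let the $f_n$ be arbitrary. Run Quantized ADMM with the above $\rho$ and $\eta$, at a constant rate $R$ and without smoothing. Use the shared randomness to rotate the covering independently for each message. In this paragraph, $C$ depends only on $N,\mu,L$.

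Put $\zeta_\star(n)=rx_\star-\nabla f_n(x_\star)$. If $\zeta=\zeta_\star$, then $x(n)=x_\star$ and $w(n)=\zeta_\star(n)$. At the start of round $k$, define
$$g_n=\zeta_{k-1}(n)-\zeta_\star(n),\qquad g=\sum_ng_n,\qquad \mathcal L_k=\sum_n\|g_n\|^2+\beta\|g\|^2 ,$$
and let $u_n=w_k(n)-\zeta_{k-1}(n)$.

Integrating the Jacobian of $(\nabla f_n+\rho I)^{-1}$ along a segment gives $\eta(x_k(n)-x_\star)=A_n(g-g_n)$, where $A_n$ is symmetric with spectrum in $[y_-,y_+]$. It follows that
$$g_n+u_n=(A_n-I)(g-g_n),\qquad g+u_n=A_n(g-g_n).$$
By (17),
$$\|g_n+u_n\|^2+\beta\|g+u_n\|^2\le\gamma\|g-g_n\|^2 .$$
By (5), conditionally on the past,
$$\begin{aligned}\mathbb E\mathcal L_{k+1}=\mathcal L_k&+\theta\sum_n\big(\|g_n+u_n\|^2-\|g_n\|^2+\beta\|g+u_n\|^2-\beta\|g\|^2\big)\\&+\beta\theta^2\sum_{m\ne n}\langle u_m,u_n\rangle+o(1),\end{aligned}$$
where the $o(1)$ is uniform over the costs. We have $\sum_n\|g-g_n\|^2=(N-2)\|g\|^2+\sum_n\|g_n\|^2$ and $\|u_n\|^2\le C\mathcal L_k$. With (18), this yields
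$$\mathbb E\mathcal L_{k+1}\le\big(1-\theta(1-\gamma)+C\beta\theta^2\big)\,\mathbb E\mathcal L_k+o(1).$$
Since $\mathcal L_0\le C$ and $\|x_k(n)-x_\star\|^2\le C\mathcal L_k$,
$$\mathcal E_k\le C\big(1-\theta N/c+C\beta\theta^2\big)^k .$$
For $N=2$ we have $\beta=0$, and the right side is $C\alpha^{2k}$. For general $N$, take $R=B/(Nk)$ and let $k\to\infty$. The right side tends to $C4^{-B/c}$. Together with the lower bound, this gives $B(\varepsilon)=c\log_2(1/\varepsilon)+O(1)$. ∎
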